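\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Vio}{\mathrm{Vio}}

\title{Fair Contextual Multi-Armed Bandits: A Midpoint Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system that hands out tasks may have to give every user a minimum share of them while learning who is good at what. Chen et al.\ showed that Follow-the-Regularized-Leader does this with regret $O(\sqrt{TMK\ln K})$ for $T$ rounds, $M$ contexts and $K$ users, even under adversarial losses. We give a simpler proof of their theorem, for the same algorithm and learning rate. Our only use of optimality is that the algorithm's choice is no worse than the midpoint between it and another feasible point. The proof needs no conjugates, Bregman divergences, local norms or first-order optimality conditions, and it does not require the probabilities to stay positive. For this reason it also covers approximate solutions of the optimization step.
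\end{abstract}

\section{Introduction}

Consider a robot that passes jobs of several kinds to a team of workers. It would like to learn who is best at each kind of job, but it must keep every worker involved at some minimum rate.

How much harder does this requirement make learning? Chen, Cuellar, Luo, Modi, Nemlekar and Nikolaidis~\cite{chen} model the problem as a contextual bandit and run Follow-the-Regularized-Leader (FTRL) over the set of fair policies. Their main theorem gives the same order of regret as running Exp3 in each context with no fairness requirement.

The constraint, however, removes the closed form on which the elementary analysis of Exp3 depends. Both the proof in~\cite{chen} and the shorter ones available from general FTRL theory make up for this with differential convex analysis.

We show that it suffices to evaluate the FTRL objective at three points: the current policy, the next one, and their midpoint. In the resulting second difference the past losses cancel, and every coordinate but the one just played can be discarded. What remains is an inequality about $z\ln z$ on an interval. The whole argument is the proof of Theorem~\ref{thm:main}, which cites no other result. Afterwards we recover the exact constant of~\cite{chen}, allow an inexact solver, and deduce their guarantee for unknown context distributions.

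\section{Problem Definition}

We use the model of~\cite{chen}, with $M$ contexts and $K\ge2$ arms. Write $[n]=\{1,\dots,n\}$, and let $\Delta_K$ be the probability simplex on $[K]$. A \emph{policy} $P=(p^1,\dots,p^M)\in\Delta_K^M$ gives a distribution over arms for each context. Round $t=1,\dots,T$ proceeds as follows.
\begin{enumerate}
\item The learner chooses a policy $P_t$ based on its past observations.
\item A context $j_t\in[M]$ is drawn from a known distribution $q$, independently of the past. The environment chooses a hidden loss vector $l_t\in[0,1]^K$, which may depend on $j_t$ and on all earlier rounds.
\item The learner sees $j_t$, draws $i_t\sim p_t^{j_t}$, and observes and pays $l_t(i_t)$.
\end{enumerate}
Given a minimum rate $v\in(0,1/K)$, the learner is \emph{fair} if every $P_t$ lies in
\begin{equation}\label{eq:omega}
\Omega=\Big\{P\in\Delta_K^M:\ \sum_{j=1}^M q(j)p^j(i)\ge v\ \text{ for all } i\in[K]\Big\}.
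\end{equation}
This set contains the uniform policy. The regret is
\[
\Reg=\max_{P_*\in\Omega}\ \E\Big[\sum_{t=1}^T\inner{p_t^{j_t}-p_*^{j_t},l_t}\Big].
\]
In Section~\ref{sec:alg}, $\Omega$ may be any nonempty closed convex subset of $\Delta_K^M$.

\section{Background}\label{sec:background}

\noindent\textbf{Fair Bandits.}
Minimum selection rates were studied for stochastic losses in~\cite{claure,li,patil}, and Chen et al.~\cite{chen} added contexts and adversarial losses. With one context and no constraint, their algorithm is Exp3~\cite{auer}, whose classical proof tracks the sum of explicit exponential weights. Carrying that proof over to $\Omega$ takes a further tool, such as Lagrange duality or the Pythagorean inequality for relative entropy~\cite{csiszar}.

\medskip\noindent\textbf{Dual Analyses.}
The proof in~\cite{chen} follows Abernethy, Lee and Tewari~\cite{alt}. It expresses the regret through Bregman divergences of the conjugate of the constrained regularizer. It then applies Taylor's theorem, compares the Hessian of the conjugate with the inverse Hessian of the regularizer, and uses monotonicity of the conjugate's gradient.

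\medskip\noindent\textbf{Primal Analyses.}
The simplest earlier route that we know telescopes the optimal values of the FTRL objective. This is McMahan's strong FTRL lemma~\cite{mcmahan}, a refinement of the be-the-leader argument~\cite{kv}; see~\cite{ls,orabona} for textbook treatments. Written out in full, the bound on each increment has three steps.
\begin{enumerate}
\item[(a)] Show that the minimizer has no zero coordinate, so that the entropy has a gradient there.
\item[(b)] Use the first-order optimality condition to bound the growth of the objective from below by a Bregman divergence.
\item[(c)] Bound the change in the new loss term minus this divergence. One either solves an unconstrained problem and expands an exponential, or uses Taylor's theorem and a dual local norm.
\end{enumerate}
The closest work to ours is that of Pogodin and Lattimore~\cite[Sections 3 and 4]{pl}, who take the second option in (c). They observe that only the played coordinate matters, and only when it decreases, in which case the curvature can only grow. A dual form of this observation appears in~\cite{alt,chen}. We borrow both the observation and the telescoping. Our contribution is to remove (a) and to replace (b) and (c) by the single display~\eqref{eq:mid} and the AM--GM inequality.

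\medskip\noindent\textbf{Midpoint Arguments.}
Testing a minimizer against a midpoint is an old device. It proves the Hilbert projection theorem and the existence of entropy projections~\cite{csiszar}, and Bousquet and Elisseeff~\cite{be} use convex combinations of two minimizers to show that regularized learning is stable. We have not seen it used for bandit regret.

\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg:main} is the method of~\cite{chen}. Let $\psi(z)=z\ln z$, with $\psi(0)=0$. The regularizer and the objective of round $t$ are
\[
\Psi(P)=\frac1\eta\sum_{j=1}^M\sum_{i=1}^K\psi(p^j(i)),
\qquad
F_t(P)=\sum_{s=1}^{t-1}\inner{p^{j_s},\hat l_s}+\Psi(P).
\]
The algorithm is fair because it only selects policies from $\Omega$.

\begin{algorithm}[ht]
\caption{Fair contextual bandit algorithm of Chen et al.~\cite{chen}}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} feasible set $\Omega$, learning rate $\eta>0$
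\For{$t=1,\dots,T$}
\State Let $P_t$ minimize $F_t$ over $\Omega$
\State Receive $j_t$ and draw $i_t\sim p_t^{j_t}$
\State Set $\hat l_t(i_t)=l_t(i_t)/p_t^{j_t}(i_t)$, and $\hat l_t(i)=0$ for $i\ne i_t$
\EndFor
\end{algorithmic}
\end{algorithm}

The following is Theorem~1 of~\cite{chen}, with an explicit constant.

\begin{theorem}\label{thm:main}
For every $\eta>0$, Algorithm~\ref{alg:main} satisfies $\Reg\le\frac{M\ln K}{\eta}+\eta TK$. In particular, $\eta=\sqrt{\frac{M\ln K}{TK}}$ gives
\[
\Reg\le2\sqrt{TMK\ln K}.
\]
\end{theorem}

\begin{proof}
Fix a round $t$ and any $P\in\Omega$. Let $x=p_t^{j_t}(i_t)$ and $y=p^{j_t}(i_t)$ be the probabilities that $P_t$ and $P$ give to the arm just drawn, so that $x>0$. Put $d=\max\{x-y,0\}$. Then
\begin{equation}\label{eq:mid}
\begin{aligned}
F_t(P)-F_t(P_t)
&\ge F_t(P)+F_t(P_t)-2F_t\Big(\frac{P+P_t}{2}\Big)\\
&\ge\frac1\eta\Big(\psi(y)+\psi(x)-2\psi\Big(\frac{x+y}{2}\Big)\Big)
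\ \ge\ \frac{d^2}{4\eta x}.
\end{aligned}
\end{equation}
The first inequality holds because the midpoint lies in $\Omega$, where $P_t$ is optimal. In the second, the linear terms cancel, and each discarded coordinate contributes a nonnegative amount since $\psi$ is convex. The third is again convexity of $\psi$ if $y\ge x$. If $y<x$, it is convexity of $\psi(z)-z^2/(2x)$ on $[0,x]$, where the second derivative is $1/z-1/x\ge0$.

Next, $F_{t+1}(P)-F_t(P)=l_t(i_t)\,y/x\ge l_t(i_t)-d/x$, since $l_t(i_t)\in[0,1]$. Adding this to~\eqref{eq:mid} and using $d\le\frac{d^2}{4\eta}+\eta$ gives
\begin{equation}\label{eq:step}
F_{t+1}(P)-F_t(P_t)\ \ge\ l_t(i_t)-\frac{\eta}{p_t^{j_t}(i_t)}.
\end{equation}
Fix $P_*\in\Omega$ and sum~\eqref{eq:step} over $t$, with $P=P_{t+1}$ for $t<T$ and $P=P_*$ for $t=T$. The left sides add up to $F_{T+1}(P_*)-\Psi(P_1)$, so
\begin{equation}\label{eq:sum}
\sum_{t=1}^T\Big(l_t(i_t)-\inner{p_*^{j_t},\hat l_t}\Big)
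\le\Psi(P_*)-\Psi(P_1)+\sum_{t=1}^T\frac{\eta}{p_t^{j_t}(i_t)}.
\end{equation}
Entropies on $[K]$ lie in $[0,\ln K]$, so $\Psi(P_*)-\Psi(P_1)\le M\ln K/\eta$. Finally, let $\E_t$ average over the draw of $i_t$, given the past, $j_t$ and $l_t$. Summing over the arms of positive probability shows that
\[
\E_t[l_t(i_t)]=\inner{p_t^{j_t},l_t},\qquad
\E_t[\hat l_t(i)]\le l_t(i),\qquad
\E_t\big[1/p_t^{j_t}(i_t)\big]\le K.
\]
Taking expectations in~\eqref{eq:sum} proves the theorem.
\end{proof}

The calculation in~\cite{chen} ends with $\eta TK/2$ in place of $\eta TK$. Moving the test point from the midpoint towards $P_t$ recovers this constant. We can also allow the minimization to be inexact, as it will be when a numerical solver performs it.

\begin{theorem}\label{thm:inexact}
Suppose that line~3 of Algorithm~\ref{alg:main} returns any $P_t\in\Omega$ with $F_t(P_t)\le\min_\Omega F_t+\delta$. Then for every $\theta\in(0,1)$,
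\[
\Reg\le\frac{M\ln K}{\eta}+\frac{\eta TK}{2(1-\theta)}+\frac{\delta T}{\theta}.
\]
In particular, $\Reg\le\frac{M\ln K}{\eta}+\frac{\eta TK}{2}$ when $\delta=0$.
\end{theorem}

\begin{proof}
Replace the midpoint by $R=\theta P+(1-\theta)P_t$, which satisfies $F_t(R)\ge F_t(P_t)-\delta$. The reasons given for~\eqref{eq:mid} now yield
\[
\theta\big(F_t(P)-F_t(P_t)\big)+\delta
\ge\theta F_t(P)+(1-\theta)F_t(P_t)-F_t(R)
\ge\frac{\theta(1-\theta)d^2}{2\eta x}.
\]
Divide by $\theta$ and use $d\le\frac{(1-\theta)d^2}{2\eta}+\frac{\eta}{2(1-\theta)}$. This gives~\eqref{eq:step} with right side $l_t(i_t)-\frac{\eta}{2(1-\theta)x}-\frac\delta\theta$. Sum and take expectations as before. For the last claim, let $\theta\to0$.
\end{proof}

With $\theta=1/2$ and the learning rate of Theorem~\ref{thm:main}, accuracy $\delta=\sqrt{MK\ln K/T}$ is thus enough for $\Reg\le4\sqrt{TMK\ln K}$. This holds even if the solver returns zero probabilities, where the gradient in step (b) of Section~\ref{sec:background} does not exist.

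\section{Unknown Context Distributions}

Chen et al.\ also handle unknown $q$, by a reduction to their main theorem. The reduction is theirs, and we include it to confirm that Theorem~\ref{thm:main} supplies all that it needs.

Let $T\ge2$. Their learner plays uniformly in round~1. For $k\ge2$, epoch $k$ starts at round $\tau_k=2^{k-1}$ and lasts $\tau_k$ rounds, or until round $T$. Let $q_k$ be the empirical distribution of the first $n_k=\tau_k-1$ contexts, and set
\[
\epsilon_k=4\sqrt{\frac{M\ln(TM)}{n_k}}+\frac{2M\ln(TM)}{n_k}.
\]
Define $\Omega_k$ by~\eqref{eq:omega} with $(q_k,v-\epsilon_k)$ in place of $(q,v)$. Epoch $k$ runs a fresh copy of Algorithm~\ref{alg:main} on $\Omega_k$ with learning rate $\sqrt{M\ln K/(\tau_kK)}$. The average shortfall in fairness is
\[
\Vio=\E\Big[\frac1T\sum_{t=1}^T\max\Big\{0,\ v-\min_{i\in[K]}\sum_{j=1}^Mq(j)p_t^j(i)\Big\}\Big].
\]

\begin{theorem}[{\cite[Theorem 2]{chen}}]
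This learner satisfies
\[
\Reg=O\big(\sqrt{TMK\ln K}\big),\qquad
\Vio=O\Big(\sqrt{\frac{M\ln(TM)}{T}}+\frac{M\ln(TM)\ln T}{T}\Big).
\]
\end{theorem}

\begin{proof}
Call epoch $k$ \emph{good} if $|q_k(A)-q(A)|\le\epsilon_k$ for all $A\subseteq[M]$. By Hoeffding's inequality~\cite{hoeffding}, an average of $n$ independent $[0,1]$-valued variables is more than $\epsilon$ from its mean with probability at most $2e^{-2n\epsilon^2}$. So an epoch is bad with probability at most $2^{M+1}(TM)^{-32M}\le1/T$. The expected number of rounds in bad epochs is therefore at most one, and any round adds at most one to the regret and to the total shortfall.

In a good epoch, $|\sum_j(q_k(j)-q(j))p^j(i)|\le\epsilon_k$ for every policy and arm, since $p^j(i)\in[0,1]$. Hence $\Omega\subseteq\Omega_k$, and every policy in $\Omega_k$ has shortfall at most $2\epsilon_k$. Goodness and $\Omega_k$ are determined before the epoch starts. Conditioning on that history, Theorem~\ref{thm:main} bounds the expected regret of a good epoch against any fixed $P_*\in\Omega$ by $2\sqrt{\tau_kMK\ln K}$. Round~1 has no shortfall, so
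\[
\Reg\le2+2\sum_k\sqrt{\tau_kMK\ln K},\qquad
T\cdot\Vio\le1+2\sum_k\tau_k\epsilon_k,
\]
where the sums run over $k\ge2$ with $\tau_k\le T$. Both claims follow, because there are at most $\log_2T$ terms, $\sum_k\sqrt{\tau_k}\le4\sqrt T$, and $n_k\ge\tau_k/2$.
\end{proof}

\section{Discussion}

The proof of Theorem~\ref{thm:main} shows why fairness does not change the regret bound. The constraint enters only through the fact that the average of two fair policies is fair. The coupling between contexts affects the discarded coordinates in~\eqref{eq:mid}, and these can only help.

\medskip\noindent\textbf{Future Directions.}
Like~\cite{chen}, we bound the expected regret against a fixed policy, and we use that the loss estimates are nonnegative. It would be useful to know how far midpoint comparisons also simplify high-probability bounds and analyses with signed estimates.

\medskip\noindent\textbf{Conclusion.}
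The $O(\sqrt{TMK\ln K})$ guarantee for fair contextual bandits follows from one midpoint comparison per round and a telescoping sum. The only derivative needed is $(z\ln z)''=1/z$.

\end{document}
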